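# DIMENSION-FREE ERROR INFERENCE FOR LINEAR SMOOTHERS UNDER CONTINUOUSLY VARYING ERROR LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one resampling scheme calibrates the variability error of every linear smoother in every norm. The errors must be independent and nondegenerate, with a moment of order above two and a mild tail regularity. The design must split into moderately many large cells, on each of which the regression function and the error law (in the sense of the convex order) change little. After a small random perturbation of the critical value, the coverage error obeys a bound that involves neither the smoother nor the norm. The bandwidths and the number of simultaneous intervals are thus unrestricted, and the statistic need not admit a Gaussian approximation. When the extreme quantiles of the errors grow slowly, independent resampling of the kind proposed by Rutherford and Yakowitz is consistent for all these statistics at once. Bias is not estimated.

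*Key words and phrases:* Simultaneous confidence bands, bootstrapping, local permutation, convex order, multiscale statistics.

## 1. Introduction

Consider responses

$$Y_i=m(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$

All probabilities are conditional on the design points $X_i$. The errors are independent with mean zero, and their unknown laws may change from point to point. A linear smoother has the form $m_n(x)=\sum B_i(x)Y_i$, with weights determined by the design. Its variability error is the random function $\sum B_i(x)\varepsilon_i$.

Rutherford and Yakowitz (1991) proposed to infer the law of this error by drawing new responses from estimated conditional distributions. They intended the method for small samples and heterogeneous errors, where a normal approximation is doubtful. Their theorem, however, concerns one point $x$, and it is proved by showing that the true and resampled laws are both nearly normal. Can the error still be inferred when no normal approximation holds? The question is sharpest for their suggestion of choosing the bandwidth with the shortest interval, since a free choice of bandwidth calls for control of all bandwidths together.

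We treat the question for all linear smoothers and all norms. Call $(\varphi,N)$ an *admissible pair* if $N$ is a seminorm on $\mathbb R^n$, not identically zero, and $\varphi$ is a convex function with

$$|\varphi(v)-\varphi(v')|\le N(v-v').\tag{1.1}$$

The pair may depend on the design in any way, but not on the responses. The variability error at a point has the form $\varphi(\varepsilon)$. So do its norms, and so does its penalized maximum over points and bandwidths. The natural scale is

$$s=(EN(\varepsilon)^2)^{1/2}.$$

Suppose the design splits into $J$ cells of at least $K$ points. Within a cell, let $m$ vary by at most $\delta$, and let the error laws agree in the convex order up to a factor $1+\delta$. Suppose also that the errors are uniformly nondegenerate with bounded moments of order $p\in(2,4]$. Put

$$\Delta=\big(\delta+JK^{-(p-2)/(3p-2)}\big)^{1/2}.\tag{1.2}$$

We prove the following.

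1. If $\Delta\le1$, the resampled law of $\varphi(\varepsilon)$ is within $C\Delta s$ of a conditional law of $\varphi(\varepsilon)$, in expected stop-loss distance (Theorem 4.1).
2. Under a tail condition that permits polynomial tails, the resampled quantile, randomly perturbed by $O_p(\tau s)$, has coverage error at most $C(\Delta/\tau)^{1/4}$. The user chooses $\tau$ (Theorem 4.2).
3. If the extreme quantiles of the errors grow slowly, as they do for normal, exponential and uniform errors, independent resampling from cell residuals consistently estimates the unconditional law (Theorem 4.3).

The constants do not depend on $n$, $\varphi$ or $N$. For a design with density bounded below on a cube, continuity of $m$ and of the error law, with no rate, is enough to make $\Delta\to0$.

Two bodies of earlier work bear on these results.

### 1.1 *Gaussian approximation*

Bootstrap bands are usually justified by comparison with a Gaussian process, as in Neumann and Polzehl (1998) and Chernozhukov *et al.* (2014). The high-dimensional central limit theorems of Chernozhukov *et al.* (2022) require the effective number of summands to dominate a power of the logarithm of the number of coordinates. Deng (2020) weakens the requirement by slightly inflating the critical value, and our perturbation is in the spirit of his. Arlot *et al.* (2010) obtain conservative regions in arbitrary dimension for Gaussian, or bounded symmetric, observations.

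For multiscale statistics, König *et al.* (2020) obtain a Gaussian approximation by excluding the smallest windows. Some restriction is needed on that route: Kabluchko and Wang (2014) show that the maximum over all windows can depend on the whole error law. Our results need no such restriction. In exchange, we assume that neighboring errors have similar laws.

### 1.2 *Permutation methods*

Permuting residuals goes back at least to Freedman and Lane (1983). LePage and Podgórski (1996) use it to recover the conditional law of regression contrasts under exchangeable heavy-tailed errors, and we follow them in aiming at a conditional law. Arias-Castro *et al.* (2018) calibrate scans by permutation under an i.i.d. null hypothesis.

Kim *et al.* (2022) permute within cells to test conditional independence. Their validity bounds pass through total variation, and so need $n$ times a squared within-cell discrepancy to be small. For convex statistics we find that this factor $n$ is unnecessary.

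The comparison of norms of independent sums through the convex order is classical (see Kwapień and Woyczyński (1992)). Our main steps are to turn a two-sided comparison into one coupling that serves every admissible pair, and to show that the unknown cell means of the errors can be redrawn independently.

## 2. Procedures for resampling the errors

Using only the design, divide $\{1,\dots,n\}$ into cells $I_1,\dots,I_J$ of sizes $K_j\ge K$. For $v\in\mathbb R^n$, let $v^\circ$ be $v$ with its cell means subtracted. For $z\in\mathbb R^J$, let $Lz\in\mathbb R^n$ equal $z_j/\sqrt{K_j}$ throughout $I_j$. With $|\cdot|$ the Euclidean norm, $|Lz|=|z|$.

Let $\tilde m$ be any vector of preliminary fitted values. It may be computed from the same data, and it may simply be zero. Put

$$r=(Y-\tilde m)^\circ,\qquad \hat\sigma_j^2=K_j^{-1}\sum_{i\in I_j}r_i^2 .$$

Draw $\pi$ uniformly from the permutations that preserve each cell. Independently, draw a standard normal vector $Z\in\mathbb R^J$. The resampled error vector is

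$$\varepsilon^*=r_\pi+L(\hat\sigma Z),\tag{2.1}$$

where $r_\pi=(r_{\pi(i)})$ and $\hat\sigma Z=(\hat\sigma_jZ_j)$. The first term uses every residual exactly once. The second restores the variability removed by centering. Write $E^*$ for expectation over $(\pi,Z)$, and $H$ for the distribution function of $\varphi(\varepsilon^*)$ given the data.

As in a permutation test, near-ties have to be broken at random. Let $1_i$ be the $i$-th unit vector, and set

$$a_i=N(1_i),\qquad a=\max_i a_i,\qquad \hat s=E^*N(\varepsilon^*)+a.$$

Choose $\tau\in(0,1]$ and draw an independent $U$, uniform on $(0,1)$. With $\psi(t)=\min\{\max\{t,0\},1\}$, define for $0<\gamma<1$

$$\hat p(t)=E^*\psi\Big(U+\frac{t-\varphi(\varepsilon^*)}{\tau\hat s}\Big),\qquad \hat c_\gamma=\sup\{t:\hat p(t)\le\gamma\}.\tag{2.2}$$

Since $H(t-\tau\hat s)\le\hat p(t)\le H(t+\tau\hat s)$, the value $\hat c_\gamma$ is within $\tau\hat s$ of the quantile $\hat q_\gamma=\sup\{t:H(t)\le\gamma\}$. A user content with a lower bound on coverage can take the nonrandomized value $\hat q_\gamma+\tau\hat s$.

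We also study a cellwise, unsmoothed form of the Rutherford–Yakowitz procedure. Let $\varepsilon^\#$ have independent coordinates, the $i$-th drawn uniformly from the residuals in the cell containing $i$. Let $H^\#$ be the law of $\varphi(\varepsilon^\#)$ given the data.

## 3. Illustrative studies

The illustrations are analytical. They refer to the assumptions and theorems of Section 4.

### 3.1 *A common setting*

Let the design be drawn from a density bounded away from zero on $[0,1]^d$. Let $m$ be continuous, take $\tilde m=0$, and use $J$ equal subcubes as cells. If $J\log J=o(n)$, then $K\ge cn/J$ with probability tending to one. The following families satisfy D.1, D.2 and T.1, with $\delta\to0$ as $J\to\infty$.

* **Scale families.** The error at $x$ is a continuous positive function $\sigma(x)$ times a fixed centered variable. That variable may be normal, exponential, uniform, or Student with more than two degrees of freedom.
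* **Binary responses** with $0<m(x)<1$. The curve $\Lambda$ of Section 4.1 is $\min\{u(1-m(x)),(1-u)m(x)\}$.
* **Poisson or gamma responses** with continuous positive mean or shape $t(x)$. For the corresponding centered Lévy process $M$ and $t<t'$, conditioning in each direction gives $M_t\preceq M_{t'}\preceq(t'/t)M_t$ in the convex order.

The choice $J=\lfloor\log n\rfloor^d$ gives $\Delta\to0$. For normal, exponential and uniform scale families it also gives T.2, with $R=(\log n)^{d+1}$.

If $m$ and the parameter functions are Hölder continuous, taking $J$ to be a small power of $n$ makes $\Delta$ a negative power of $n$. With $\tau=\Delta^{1/2}$, the relative perturbation and the coverage error then both decay polynomially.

### 3.2 *Example 1: all points and all bandwidths*

Let $B(x,b)\in\mathbb R^n$ be the kernel weights at the point $x$ and bandwidth $b$. For any penalty $\mathrm{pen}(b)\ge0$, such as that of Dümbgen and Spokoiny (2001), put

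$$\varphi(v)=\sup_{x,b}\Big\{\frac{|\langle B(x,b),v\rangle|}{|B(x,b)|}-\mathrm{pen}(b)\Big\}.$$

The supremum is over all nonzero weight vectors, including windows that hold one observation. Let $N$ be the same supremum without the penalty. By Theorem 4.2, the intervals

$$m_n(x;b)\pm|B(x,b)|\,\big(\hat c_\gamma+\mathrm{pen}(b)\big)$$

cover all the values $Em_n(x;b)$ simultaneously, with probability $\gamma+O((\Delta/\tau)^{1/4})$.

If valid bias bounds are added, one may therefore keep the shortest interval at each $x$. If $d=1$ and $m$ is monotone, averages over one-sided windows have bias of known sign. They then give a band for $m$ itself, as in Dümbgen (2003).

### 3.3 *Example 2: least squares with many regressors*

Consider a linear model whose errors are i.i.d. from a fixed nondegenerate sub-Gaussian law satisfying T.1. Take $J=1$, and let $\tilde m$ be the least squares fit. If $h$ is the largest leverage, D.3 holds with $\delta=O((h\log n)^{1/2})$.

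Thus $h\log n\to0$ suffices for simultaneous inference on any family of linear contrasts, however large. One such family consists of all coefficients in all submodels, which Berk *et al.* (2013) treat under normal errors.

### 3.4 *Commentary on the examples*

*Normal calibration can fail completely.* Take centered exponential errors and windows of $k=o(\log n)$ consecutive points. The largest standardized window sum is at least of order $(\log n)/\sqrt k$. The Gaussian critical value is of order $\sqrt{\log n}$, so its coverage tends to zero.

*Independent resampling needs light tails.* Take i.i.d. Student errors, $m=\tilde m=0$, $J=1$ and $\varphi(v)=N(v)=\max_{i\le0.22n}|v_i|$. Since $e^{-0.44}<0.8<e^{-0.22}$, the 80% point of $H^\#$ is eventually the second largest absolute residual. The gap between the two largest is of order $s$. Even after an inflation of order $o(s)$, the limiting coverage is therefore at most 78%.

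*Convexity cannot be dropped for (2.1).* Take independent random signs as errors, again with $m=\tilde m=0$ and $J=1$. Let $N(v)=\max|v_i|+n^{-1/2}|\sum v_i|$, and let $\varphi$ be the $N$-distance to $\{-1,1\}^n$. Then $s\le2$ and $\varphi(\varepsilon)=0$, but $\varphi(\varepsilon^*)$ does not tend to zero.

## 4. Convergence of the resampled error distribution

### 4.1 *Preliminaries and basic assumptions*

For random vectors, write $V\preceq V'$ if $Eg(V)\le Eg(V')$ for every convex $g$. For a real variable $V$ with mean zero, put

$$q_V(u)=\inf\{y:P(V>y)\le u\},\qquad \Lambda_V(u)=\int_0^uq_V(t)\,dt .$$

The function $\Lambda_V$ is concave, vanishes at 0 and 1, and has maximum $E|V|/2$. Hence

$$\Lambda_V(u)\ge\tfrac12E|V|\,\min\{u,1-u\}.\tag{4.1}$$

We use three standard facts (Shaked and Shanthikumar (2007), Sections 3.A and 7.A; Marshall and Olkin (1979), Chapter 2).

F.1 For real variables with mean zero, $V\preceq V'$ is equivalent to $\Lambda_V\le\Lambda_{V'}$. It is also equivalent to the existence of a coupling with $E[V'\mid V]=V$.

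F.2 For vectors with independent coordinates, $V_i\preceq V_i'$ for all $i$ implies $V\preceq V'$.

F.3 Let $y,y'\in\mathbb R^k$ have the same sum. If, for each $l$, the sum of the $l$ largest entries of $y$ is at most that of $y'$, then $y$ is a convex combination of permutations of $y'$.

Laws on the line are compared in the stop-loss distance

$$D(F,G)=\sup_t\Big|\int(y-t)_+\,d(F-G)(y)\Big| .$$

This distance is jointly convex and dominates the difference of the means. It is at most $E|V-V'|$ for any coupling of the two laws. It also controls distribution functions: $F(t)\le G(t+h)+2D(F,G)/h$ for all $h>0$.

Fix $A\ge1$ and $p\in(2,4]$. The positive constants $C$ and $c$ below depend only on these two numbers. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

*On the errors:*

D.1 For all $i$, $E|\varepsilon_i|\ge1/A$ and $E|\varepsilon_i|^p\le A$.

D.2 If $i$ and $i'$ lie in the same cell, then $\varepsilon_i\preceq(1+\delta)\varepsilon_{i'}$.

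*On the regression function:*

D.3 $E\omega\le\delta$, where $\omega$ is the largest oscillation of $m(X_i)-\tilde m_i$ within a cell.

*On the tails (used only where stated):*

T.1 For all $i$ and $y\ge1$, $E[|\varepsilon_i|^p;\,|\varepsilon_i|>y]\le Ay^pP(|\varepsilon_i|>y)$.

T.2 For a number $R\in(1,K)$, for either sign, and for all $i,i'$ in the same cell,

$$q_{\pm\varepsilon_i}\big(1/(nR)\big)\le(1+\delta)\,q_{\pm\varepsilon_{i'}}(R/K).$$

### 4.2 *Convergence analysis*

THEOREM 4.1. *Assume* D.1–D.3 *and* $\Delta\le1$. *On an extension of the probability space there is a $\sigma$-field $\mathcal G$, the same for all admissible pairs, such that the conditional law $F_{\mathcal G}$ of $\varphi(\varepsilon)$ given $\mathcal G$ satisfies*

$$E\,D(H,F_{\mathcal G})\le C\Delta s .$$

THEOREM 4.2. *Assume* D.1–D.3 *and* T.1. *For every admissible pair, every $\tau\in(0,1]$ and every $\gamma\in(0,1)$,*

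$$\big|P(\varphi(\varepsilon)\le\hat c_\gamma)-\gamma\big|\le C(\Delta/\tau)^{1/4}.$$

THEOREM 4.3. *Assume* D.1–D.3 *and* T.2 *along a sequence with $A$ and $p$ fixed, $\delta\to0$, $J/R\to0$ and $R/K\to0$. Let $F$ be the law of $\varphi(\varepsilon)$. Then*

$$\sup_{(\varphi,N)}D(H^\#,F)/s\to0\quad\text{in probability},$$

*the supremum being over all admissible pairs.*

*Remark.* In effect, $\mathcal G$ records the extreme errors in each cell but not their positions. Applying Theorem 4.1 to the pair $(N,N)$ and using Lemma 4.1(a) gives $E\hat s\le Cs$. The perturbation in (2.2) is therefore $O_p(\tau s)$.

We prepare the proofs with four lemmas. A function is called *$N$-Lipschitz* if it satisfies (1.1). Let $T_{j,l}(y)$ be the sum of the $l$ largest entries of $y$ in cell $j$. For vectors with zero cell means, let $\lambda(y,y')$ be the least $\lambda\ge0$ such that

$$|T_{j,l}(y)-T_{j,l}(y')|\le\lambda\min\{l,K_j-l\}\quad\text{for all }j,l .$$

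LEMMA 4.1. *Assume* D.1.

(a) *For all $v$, $N(v)\le As|v|$.*

(b) *Let $y$ and $y'$ be fixed vectors with zero cell means. For every convex $N$-Lipschitz $g$,*

$$|Eg(y_\pi)-Eg(y'_\pi)|\le4A\,\lambda(y,y')\,s .$$

PROOF. (a) Choose $w$ with $\langle w,v\rangle=N(v)$ and $|\langle w,\cdot\rangle|\le N$. Then $s^2\ge E\langle w,\varepsilon\rangle^2\ge|w|^2/A^2$, and the Cauchy–Schwarz inequality gives the claim.

(b) Let $\rho$ be a vector of independent random signs. A random sign has $\Lambda(u)=\min\{u,1-u\}$. By (4.1), F.1 and F.2, $\rho\preceq2A\varepsilon$, and so $EN(\rho)\le2As$.

In cell $j$, let $v$ equal $1$ at the positions of the $\lfloor K_j/2\rfloor$ largest entries of $y'$ and $-1$ at those of the $\lfloor K_j/2\rfloor$ smallest. Let it equal 0 at the remaining position, if there is one. With $\lambda=\lambda(y,y')$,

$$T_{j,l}(y'+\lambda v)=T_{j,l}(y')+\lambda\min\{l,K_j-l\}\ge T_{j,l}(y).$$

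By F.3, $y$ is a convex combination of cell-preserving permutations of $y'+\lambda v$. Hence

$$Eg(y_\pi)\le Eg(y'_\pi+\lambda v_\pi)\le Eg(y'_\pi)+\lambda EN(v_\pi).$$

To generate $v_\pi$, pair off the positions in each cell at random, and give the members of each pair opposite random signs. Given the pairing, $v_\pi$ is a sum of two vectors, each distributed as $\rho$ restricted to a subset of the coordinates. Jensen's inequality gives $EN(v_\pi)\le2EN(\rho)\le4As$. Exchanging $y$ and $y'$ completes the proof. ∎

The next lemma removes the heterogeneity at a cost that does not grow with $n$. In each cell choose one of the error laws, call it $F_j$, and let $\sigma_j^2$ be its variance. Let $\xi$ have independent coordinates, with law $F_j$ in cell $j$. By D.2 and F.1, we can couple $\xi_i$ with $\varepsilon_i$, independently for different $i$, so that

$$E[(1+\delta)\xi\mid\varepsilon]=\varepsilon .\tag{4.2}$$

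LEMMA 4.2. *Assume* D.1 *and* D.2 *with $\delta\le1$. For every seminorm $M$ and every convex $M$-Lipschitz $g$,*

$$\|g(\varepsilon)-g(\xi)\|_2\le C\delta^{1/2}\|M(\xi)\|_2 .$$

PROOF. Write $g-g(0)=(g-g(0)+M)-M$. Both terms are convex, nonnegative, zero at the origin and $2M$-Lipschitz. We may therefore assume $0\le g\le M$.

Put $V=g(\varepsilon)$, $V'=g((1+\delta)\xi)$ and $\mu=\|M(\varepsilon)\|_2$. By (4.2) and Jensen's inequality, $\mu\le2\|M(\xi)\|_2$ and $E[V'\mid\varepsilon]\ge V\ge0$. Thus $EVV'\ge EV^2$, and

$$E(V'-V)^2\le EV'^2-EV^2 .$$

We now use the opposite comparison, $\xi\preceq(1+\delta)\varepsilon$. Since $g^2$ is convex,

$$\|V'\|_2\le\|g((1+\delta)^2\varepsilon)\|_2\le\|V\|_2+3\delta\mu .$$

As $\|V\|_2\le\mu$, it follows that $E(V'-V)^2\le15\delta\mu^2$. Finally, $\|V'-g(\xi)\|_2\le\delta\|M(\xi)\|_2$. ∎

Let $S_j=K_j^{-1/2}\sum_{i\in I_j}\xi_i$, so that $\xi=\xi^\circ+LS$. We next construct a second sample that is close to $\xi$ in the sense of Lemma 4.1(b), yet nearly independent of $S$.

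LEMMA 4.3. *Assume* D.1. *Jointly with $\xi$, one can construct a vector $\xi'$, a standard normal $Z'\in\mathbb R^J$ and an event $G$ with the following properties.*

(i) *The vector $\xi'$ has the law of $\xi$. The pairs $(\xi_i,\xi_i')$ are independent, and identically distributed within cells.*

(ii) *The vector $Z'$ is independent of $\xi'$, and $E|S-\sigma Z'|^2\le C\Delta^2$.*

(iii) *$P(G^c)\le C\Delta^2$ and $E[\lambda(\xi^\circ,\xi'^\circ);G]\le C\Delta$.*

PROOF. Put $\theta=\frac14K^{-p/(3p-2)}$. Then

$$J\big(\theta^{1-2/p}+\theta^{-2}K^{-1}\big)\le C\Delta^2 .\tag{4.3}$$

We treat the cells independently. Fix one, of size $k\ge K$, and let $q$ be the decreasing quantile function of $F_j$. Take independent variables $U_i'$, uniform on $(0,1)$, and $V_i$, uniform on $(\theta,1-\theta)$. Set $U_i=V_i$ if $U_i'\in(\theta,1-\theta)$, and $U_i=U_i'$ otherwise. Then $U_i$ is uniform, and $\xi_i=q(U_i)$ and $\xi_i'=q(U_i')$ satisfy (i).

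For (ii), let $S^V=k^{-1/2}\sum(q(V_i)-Eq(V_i))$, and let $\sigma_V^2$ be its variance. The variable $\xi_i-q(V_i)$ has bounded $p$-th moment and vanishes with probability at least $1-2\theta$. By Hölder's inequality,

$$(\sigma_j-\sigma_V)^2\le E(S_j-S^V)^2\le C\theta^{1-2/p}.$$

We use the following result of Rio (2009). The normalized sum of $k$ i.i.d. centered variables, with variance $v^2>0$ and fourth moment $\mu_4$, can be coupled with a $\mathcal N(0,v^2)$ variable at $L^2$ distance at most an absolute constant times $\mu_4^{1/2}/(v\sqrt k)$.

Here $|q(V_i)|\le(A/\theta)^{1/p}$, so $\mu_4\le C\theta^{-2/p}\sigma_V^2$. We obtain a standard normal $Z_j'$, built from the $V_i$ and further independent randomness, with

$$\|S^V-\sigma_VZ_j'\|_2\le C\theta^{-1/p}k^{-1/2}.$$

This is trivial if $\sigma_V=0$. The variable $Z_j'$ is independent of $\xi'$. Summing over cells and using (4.3) proves (ii).

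For (iii), let $G$ be the event that, in every cell, each of $(0,\theta]$ and $[1-\theta,1)$ contains at least $\theta k/2$ of the $U_i'$. By Chebyshev's inequality and (4.3), $P(G^c)\le8J/(\theta K)\le C\Delta^2$.

Let $\hat F$ and $\hat F'$ be the empirical distribution functions of $\xi$ and $\xi'$ in the cell. In terms of the order statistics, put

$$W_j=k^{-1}\sum_l|\xi_{(l)}-\xi'_{(l)}|=\int|\hat F-\hat F'| .$$

Minkowski's inequality and $p>2$ give

$$\|W_j\|_2\le2k^{-1/2}\int\big(F_j(1-F_j)\big)^{1/2}\le CK^{-1/2}.$$

The two cell means differ by at most $W_j$. On $G$, the two samples have the same $l$ largest entries, and the same $l$ smallest, whenever $l\le\theta k/2$. Thus $|T_{j,l}(\xi^\circ)-T_{j,l}(\xi'^\circ)|$ is at most $W_j\min\{l,k-l\}$ if this minimum is at most $\theta k/2$. For the other $l$ it is at most $2kW_j$. Therefore, on $G$,

$$\lambda(\xi^\circ,\xi'^\circ)\le4\theta^{-1}\max_jW_j .$$

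The right side has expectation at most $C\theta^{-1}(J/K)^{1/2}\le C\Delta$. ∎

The last lemma will be used to show that $\hat s$ is rarely much smaller than $s$.

LEMMA 4.4. *Under* D.1 *and* T.1, *$P(N(\varepsilon)+a\le\kappa s)\le C\kappa^{1/2}$ for all $\kappa>0$.*

PROOF. For a set $I$ of indices, let $\varepsilon_I$ be $\varepsilon$ with the other coordinates set to zero. Put $s_I=\|N(\varepsilon_I)\|_2$ and $M_I=\max_{i\in I}a_i|\varepsilon_i|$. Doob's inequality for the partial sums gives

$$\|M_I\|_2\le4s_I .\tag{4.4}$$

Also, $a_i\le As_I$ for $i\in I$, by Jensen's inequality.

Suppose $s_I>0$, and let $t=(8+A)s_I$. Then $P(M_I>t)\le1/4$, so independence gives $\sum_{i\in I}P(a_i|\varepsilon_i|>t)\le1$. Since $t\ge a_i$, condition T.1 yields

$$EM_I^p\le t^p+\sum_{i\in I}a_i^pE[|\varepsilon_i|^p;\,a_i|\varepsilon_i|>t]\le(1+A)t^p .$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991), Theorem 6.20) states that $\|N(\varepsilon_I)\|_p\le C(\|N(\varepsilon_I)\|_1+\|M_I\|_p)$. Hence $\|N(\varepsilon_I)\|_p\le Cs_I$.

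Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then $N(\varepsilon_I-\varepsilon_I')$ has $L^2$ norm at least $s_I$ and $L^p$ norm at most $Cs_I$. By the Paley–Zygmund inequality,

$$P\big(N(\varepsilon_I-\varepsilon'_I)\ge cs_I\big)\ge c .\tag{4.5}$$

We may assume $a\le\kappa s$. Put $k=\lfloor c_1/\kappa\rfloor$, where $c_1=\min\{1/(2A),c/5\}$. We may also assume $k\ge1$. Every singleton then has $s_{\{i\}}\le Aa\le s/(2k)$.

Form disjoint groups by adding indices one at a time, closing a group as soon as $s_I\ge s/(2k)$. Each group has $s_I\le s/k$, and the leftover indices have $s_I<s/(2k)$. By the triangle inequality there are at least $k$ groups. Call a group *separated* if $N(\varepsilon_I-\varepsilon_I')\ge h:=cs/(2k)$. By (4.5), the number $\ell$ of separated groups stochastically dominates a binomial $(k,c)$ variable.

In each group choose between $\varepsilon_I$ and $\varepsilon_I'$ by a fair coin. The resulting vector has the law of $\varepsilon$. We apply the theorem of Kleitman (1970), in the form given by Bollobás (1986): if $\ell$ vectors in a normed space have norm at least $h$, then at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ of their $2^\ell$ subset sums lie in a set of diameter less than $h$. It extends to seminorms by passing to a quotient.

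The set $\{N\le\kappa s\}$ has diameter at most $2\kappa s<h$. Conditioning on everything except the coins of the separated groups gives

$$P(N(\varepsilon)\le\kappa s)\le E(\ell+1)^{-1/2}\le(ck)^{-1/2}\le C\kappa^{1/2}.\qquad∎$$

*Proof of Theorem 4.1.* Join the coupling (4.2) and that of Lemma 4.3 along $\xi$, and keep $(\pi,Z,U)$ independent of everything else. Let $\mathcal G$ be generated by the order statistics of $\xi'$ in each cell.

For fixed $y$ with zero cell means and fixed $z\in\mathbb R^J$, let $\Psi(y,z)$ be the law of $\varphi(y_\pi+Lz)$. Let $\Psi(y)$ be the law of $\varphi(y_\pi+L(\sigma Z))$. Both depend on $y$ only through its order statistics in each cell. We show that $H$ and $F_{\mathcal G}$ are both close to $\Psi(\xi'^\circ)$.

*Preliminary bounds.* By D.2, $\|N(\xi)\|_2\le2s$. The vector $LS$ is the average of $\xi_\pi$ over $\pi$, so

$$\|N(LS)\|_2\le2s,\qquad\|N(\xi^\circ)\|_2\le4s .\tag{4.6}$$

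Lemmas 4.1(a) and 4.3(ii) then give

$$EN(L(S-\sigma Z'))\le C\Delta s,\qquad EN(L(\sigma Z))\le Cs .\tag{4.7}$$

Put $D_0=\sup_zD(\Psi(\xi^\circ,z),\Psi(\xi'^\circ,z))$. On $G$, apply Lemma 4.1(b) to the functions $g(v)=(\varphi(v+Lz)-t)_+$. On $G^c$, bound $D_0$ by $E^*N(\xi^\circ_\pi)+E^*N(\xi'^\circ_\pi)$, which has $L^2$ norm at most $8s$. By Lemma 4.3(iii) and the Cauchy–Schwarz inequality,

$$ED_0\le C\Delta s .\tag{4.8}$$

*The resampled law.* Write $r=\varepsilon^\circ+e$. The vector $e$ has zero cell means and entries bounded by $\omega$, so $\lambda(e,0)\le\omega$. Lemma 4.1(b) gives $E^*N(e_\pi)\le4A\omega s$.

The function $t\mapsto EN(L(t\sigma Z))$ on $\mathbb R^J$ is convex, positively homogeneous and even in each coordinate. With (4.7) and $\sigma_j\ge1/A$, this gives

$$E^*N\big(L((\hat\sigma-\sigma)Z)\big)\le Cs\max_j|\hat\sigma_j-\sigma_j| .$$

To bound the maximum, let $\bar\varepsilon_j$ and $t_j^2$ be the cell means of $\varepsilon_i$ and $\varepsilon_i^2$, and let $\bar\sigma_j^2=Et_j^2$. Then $|\hat\sigma_j-t_j|\le\omega+|\bar\varepsilon_j|$ and $E\bar\varepsilon_j^2\le C/K$. By D.2, $|\bar\sigma_j-\sigma_j|\le C\delta$.

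The inequality of von Bahr and Esseen (1965) states that $E|\sum V_i|^{\nu}\le2\sum E|V_i|^{\nu}$ for independent centered variables and $1\le\nu\le2$. With $\nu=p/2$ it gives

$$E(t_j-\bar\sigma_j)^2\le E|t_j^2-\bar\sigma_j^2|\le CK^{-(p-2)/p}.$$

Consequently,

$$E\max_j|\hat\sigma_j-\sigma_j|\le C\delta+C(JK^{-(p-2)/p})^{1/2}\le C\Delta .$$

Together these bounds show that $ED(H,\Psi(\varepsilon^\circ))\le C\Delta s$.

Next fix $(\pi,Z)$, and apply Lemma 4.2 to

$$g(v)=\varphi\big((v^\circ)_\pi+L(\sigma Z)\big),\qquad M(v)=N((v^\circ)_\pi).$$

By exchangeability within cells and (4.6), $\|M(\xi)\|_2\le4s$. Averaging over $(\pi,Z)$ gives $ED(\Psi(\varepsilon^\circ),\Psi(\xi^\circ))\le C\delta^{1/2}s$. By convexity, $D(\Psi(\xi^\circ),\Psi(\xi'^\circ))\le D_0$. Therefore

$$ED(H,\Psi(\xi'^\circ))\le C\Delta s .\tag{4.9}$$

*The conditional law.* Let $F'_{\mathcal G}$ be the conditional law of $\varphi(\xi)$ given $\mathcal G$. By Lemma 4.2,

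$$ED(F_{\mathcal G},F'_{\mathcal G})\le E|\varphi(\varepsilon)-\varphi(\xi)|\le C\delta^{1/2}s .$$

By Lemma 4.3(i), $(\xi_\pi,\xi'_\pi)$ has the law of $(\xi,\xi')$. Permuting does not change the order statistics that generate $\mathcal G$, and $\xi_\pi=\xi^\circ_\pi+LS$. Hence

$$F'_{\mathcal G}=E[\Psi(\xi^\circ,S)\mid\mathcal G].$$

Since $Z'$ is independent of $\xi'$,

$$\Psi(\xi'^\circ)=E[\Psi(\xi'^\circ,\sigma Z')\mid\mathcal G].$$

The convexity of $D$, with (4.7) and (4.8), now gives

$$ED(F'_{\mathcal G},\Psi(\xi'^\circ))\le ED_0+EN(L(S-\sigma Z'))\le C\Delta s .$$

Combining this with (4.9) proves the theorem. ∎

*Proof of Theorem 4.2.* We may assume $\Delta\le\tau$. Put $s_{\mathcal G}=E[N(\varepsilon)\mid\mathcal G]+a$, which is positive, and

$$V=\int\psi\Big(U+\frac{\varphi(\varepsilon)-y}{\tau s_{\mathcal G}}\Big)\,dF_{\mathcal G}(y).$$

Given $\mathcal G$, the variable $\varphi(\varepsilon)+\tau s_{\mathcal G}U$ has a continuous distribution function, and $V$ is that function evaluated at the variable itself. Thus $V$ is exactly uniform.

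We compare $V$ with $\hat p(\varphi(\varepsilon))$. The map $x\mapsto\psi(U+x)$ is 1-Lipschitz, and is constant on $x\le-1$ and on $x\ge1$. Hence, for all $x$ and all $h,h'>0$,

$$|\psi(U+x/h)-\psi(U+x/h')|\le|h-h'|/\max\{h,h'\}.$$

Also, $y\mapsto\psi(U+(t-y)/h)$ is a constant plus $1/h$ times a difference of two functions of the form $(y-t')_+$. Replacing first $\hat s$ by $s_{\mathcal G}$, and then $H$ by $F_{\mathcal G}$, we obtain

$$|\hat p(\varphi(\varepsilon))-V|\le\frac{|\hat s-s_{\mathcal G}|+2D(H,F_{\mathcal G})/\tau}{s_{\mathcal G}} .$$

Let $u=(\Delta/\tau)^{1/4}$. By Theorem 4.1 for the pairs $(\varphi,N)$ and $(N,N)$, the numerator has expectation at most $Cu^4s$. It therefore exceeds $u^3s$ with probability at most $Cu$. For the denominator, the conditional Markov inequality and Lemma 4.4 give

$$P(s_{\mathcal G}\le u^2s)\le2P(N(\varepsilon)+a\le2u^2s)\le Cu .$$

Thus $P(|\hat p(\varphi(\varepsilon))-V|>u)\le Cu$. Since $\hat p$ is continuous and nondecreasing, the events $\{\varphi(\varepsilon)\le\hat c_\gamma\}$ and $\{\hat p(\varphi(\varepsilon))\le\gamma\}$ coincide. The theorem follows. ∎

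*Proof of Theorem 4.3.* Suppose $V$ and $V'$ have independent centered coordinates, with $V_i\preceq(1+\eta)V_i'$ and $V_i'\preceq(1+\eta)V_i$ for some $\eta\le1$. Applying F.2 to $(\varphi-t)_+$ shows that

$$D\big(\text{law of }\varphi(V),\ \text{law of }\varphi(V')\big)\le2\eta\,EN(V).\tag{4.10}$$

In this proof, let $\xi$ have independent coordinates whose law in each cell is the *average* of the error laws there. Mixing preserves the convex order, so (4.10) applies to $\varepsilon$ and $\xi$ with $\eta=\delta$. The averaged laws inherit D.1. They also inherit T.2, because a quantile of a mixture lies between the least and greatest corresponding quantiles of its components.

*Clipping.* Put $u_0=1/(nR)$. By D.1, $P(\xi_i>0)$ and $P(\xi_i<0)$ are bounded away from zero, so the quantiles in T.2 are eventually positive. Let $\xi_i^c$ be $\xi_i$ clipped to $[-q_{-\xi_i}(u_0),\,q_{\xi_i}(u_0)]$, and let $\zeta=\xi^c-E\xi^c$.

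The number of clipped coordinates has $L^2$ norm at most $CR^{-1/2}$. By (4.4), applied to $\xi$, and the Cauchy–Schwarz inequality,

$$EN(\xi-\zeta)\le2EN(\xi-\xi^c)\le CR^{-1/2}s .$$

Moreover, $E|\xi_i-\xi_i^c|\to0$ uniformly in $i$. Hence $E\xi_i^c\to0$, and by (4.1) we eventually have $\Lambda_{\zeta_i}(u)\ge cu$ for $u\le1/2$.

Let $\hat\Lambda_j$ be the curve $\Lambda$ of the empirical law of the residuals in cell $j$. By F.1 and (4.10), it now suffices to prove that

$$\max_j\ \max_{i\in I_j}\ \sup_{0<u<1}\big|\hat\Lambda_j(u)/\Lambda_{\zeta_i}(u)-1\big|\to0\quad\text{in probability}.\tag{4.11}$$

This statement does not involve $(\varphi,N)$. We treat $u\le1/2$. The other half follows by changing signs, since $\Lambda_V(1-u)=\Lambda_{-V}(u)$.

*Empirical quantiles.* Fix a cell. Let $q$ and $q^c$ be the decreasing quantile functions of its averaged law before and after clipping. The randomized probability transform under the averaged law gives $\varepsilon_i=q(U_i)$, with independent $U_i$ whose laws average to the uniform law. Their empirical distribution function $\Gamma$ satisfies $E\Gamma(u)=u$ and $\operatorname{Var}\Gamma(u)\le u/K$.

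Fix $\eta\in(0,1/20)$. Apply Chebyshev's inequality to the events $|\Gamma(u)/u-1|>\eta$ at those points $u=(1+\eta)^lR/(4K)$, $l\ge0$, that lie in $(0,1)$. Between these points use monotonicity. Outside an event of probability $CJ/(\eta^3R)$, every cell then satisfies

$$(1-3\eta)u\le\Gamma^{-1}(u)\le(1+3\eta)u,\qquad R/(2K)\le u\le1/2 .\tag{4.12}$$

Outside a further event of probability $2/R$, every $\varepsilon_i$ lies in its clipping interval. The decreasing empirical quantile function of the errors in the cell is then $\hat q=q^c\circ\Gamma^{-1}$, almost everywhere on $(0,1/2]$.

Choose $C_0>0$, depending only on $A$ and $p$, so that $f=q^c+C_0$ is nonnegative on $(0,3/4]$. For almost every $u\le1/2$,

$$(1+\delta)^{-1}f((1+3\eta)u)\le\hat q(u)+C_0\le(1+\delta)f((1-3\eta)u).$$

For $u\ge R/(2K)$ this follows from (4.12). For smaller $u$, all the arguments involved are at most $R/K$, and by T.2 the function $f$ varies on $(0,R/K]$ by a factor of at most $1+\delta$.

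Integrating, and using $f\ge0$, we obtain for $u\le1/2$

$$\Big|\int_0^u\hat q-\int_0^uq^c\Big|\le C(\eta+\delta)\int_0^uf\le C(\eta+\delta)\Lambda_{\zeta_i}(u).$$

Passing from these two integrals to $\hat\Lambda_j(u)$ and $\Lambda_{\zeta_i}(u)$ costs at most

$$u\big(\omega+|\bar\varepsilon_j|+|E\xi_i^c|\big).$$

The bracket tends to zero in probability, uniformly over cells, because $E\omega\le\delta$ and $E\max_j\bar\varepsilon_j^2\le CJ/K\to0$. Since $\Lambda_{\zeta_i}(u)\ge cu$ and $\eta$ is arbitrary, (4.11) follows. ∎

*Remark.* The theorems resolve the law of $\varphi(\varepsilon)$ to a small fraction of $s$. In the Hölder setting of Section 3.1, the fraction in Theorems 4.1 and 4.2 is a negative power of $n$. This is much finer than the relative fluctuation, of order $1/\log n$, of a classical maximal deviation. For a statistic that concentrates more tightly than $\tau s$, the resampling locates the critical value to this resolution, and the exact level comes from the tie-breaking. We do not claim that the exponents in (1.2) and Theorem 4.2 are optimal.

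## References

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: Permutation and rank-based scans, *J. Amer. Statist. Assoc.*, **113**, 789–801.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions, *Ann. Statist.*, **38**, 51–82.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference, *Ann. Statist.*, **41**, 802–837.

Bollobás, B. (1986). *Combinatorics*, Cambridge University Press, Cambridge.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands, *Ann. Statist.*, **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions, *Ann. Statist.*, **50**, 2562–2586.

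Deng, H. (2020). Slightly conservative bootstrap for maxima of sums, arXiv:2007.15877.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves, *Bernoulli*, **9**, 423–449.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses, *Ann. Statist.*, **29**, 124–152.

Freedman, D. and Lane, D. (1983). A nonstochastic interpretation of reported significance levels, *J. Bus. Econom. Statist.*, **1**, 292–298.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk, *Stochastic Process. Appl.*, **124**, 2824–2867.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence, *Ann. Statist.*, **50**, 3388–3414.

Kleitman, D. J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, *Adv. Math.*, **5**, 155–157.

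König, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: Limit theory and statistical consequences, *Ann. Statist.*, **48**, 655–678.

Kwapień, S. and Woyczyński, W. A. (1992). *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser, Boston.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

LePage, R. and Podgórski, K. (1996). Resampling permutations in regression without second moments, *J. Multivariate Anal.*, **57**, 119–141.

Marshall, A. W. and Olkin, I. (1979). *Inequalities: Theory of Majorization and Its Applications*, Academic Press, New York.

Neumann, M. H. and Polzehl, J. (1998). Simultaneous bootstrap confidence bands in nonparametric regression, *J. Nonparametr. Statist.*, **9**, 307–333.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem, *Ann. Inst. H. Poincaré Probab. Statist.*, **45**, 802–817.

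Rutherford, B. and Yakowitz, S. (1991). Error inference for nonparametric regression, *Ann. Inst. Statist. Math.*, **43**, 115–129.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*, Springer, New York.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, **36**, 299–303.
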